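# A Short Proof of the Global Convergence Rate of Particle Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Nitanda, Wu and Suzuki on *particle dual averaging*, which bounds the outer loop complexity of optimizing a mean field neural network with inexact sampling. The proof compares each iterate with two densities: the next iterate, and a rescaled copy of itself. The only result it quotes is Pinsker's inequality. It needs no log-Sobolev or transport inequality, no tail bound or truncation, and no continuity estimate for the entropy. It also gives a stronger conclusion. Under the same assumptions, the optimality gap after $T$ outer steps is $O((p\lambda_2+\lambda_2^{-1})/T)$, where $p$ is the parameter dimension and $\lambda_2$ is the weight of the entropy. The factors $\exp(8/\lambda_2)$ and $\log^2 T$ of the original bound disappear, and $p^2$ becomes $p$.

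## 1 Introduction

In the mean field regime, training a two-layer network becomes a convex problem over the distribution of its parameters. Nitanda, Wu and Suzuki (2021), hereafter NWS, introduced particle dual averaging (PDA) to solve this problem under second moment and entropic regularization. An outer loop builds a Gibbs distribution from past stochastic gradients, and an inner loop samples from it approximately. Their main theorem says that the outer loop converges at rate $\tilde O(1/T)$ if the $t$-th sampling error is at most $1/t^2$ in KL divergence.

The finite-dimensional analysis of dual averaging is brief, but two obstacles make their proof much longer. First, the gradients contain the unbounded function $\lambda_1\|\theta\|_2^2$, which the $L_1$-strong convexity of the negative entropy does not control. NWS handle this by truncation and chi-squared tail bounds. Second, the theorem concerns the objective at the *inexact* iterates. NWS analyze the exact Gibbs distributions and then transfer their second moments and entropies to the iterates. The transfer uses the theorems of Bakry and Émery (1985), Holley and Stroock (1987), and Otto and Villani (2000). This leads to the following question.

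<p align="center"><i>Does the convergence of the outer loop require any concentration property of the Gibbs distributions?</i></p>

We show that it does not.

### 1.1 Contributions

We prove Theorem 1 of NWS, and its extension to inexact network outputs (their Theorem B), for the same algorithm and with a smaller, explicit bound. Three observations replace their auxiliary results.

- **Telescoping along the inexact iterates.** The objective is never evaluated at an exact Gibbs distribution, so there is nothing to transfer.
- **Summing the unbounded term by parts.** Its total contribution is at most $T+1$ times a bound on the second moments. We need not show that it is small at each step, so there is nothing to truncate.
- **Bounding second moments by rescaling.** Shrinking a density by the factor $\sqrt2$ halves its second moment and changes its entropy by only $\frac p2\log2$. A nearly optimal density therefore cannot have a large second moment.

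### 1.2 Related Literature

**Dual averaging over distributions.** NWS build on the finite-dimensional method of Nesterov (2009) and Xiao (2009), and theirs is the only earlier proof of the theorem that we know. Nishikawa et al. (2022) extend PDA to infinite-dimensional inputs.

The closest later result we know is Theorem 1 of Kawata et al. (2025), whose proof follows those two papers on PDA. It already gives an $O(1/T)$ rate without logarithmic or exponential factors, but for a different update and a different output. Its prox function is the KL divergence from a reference measure, so only a bounded derivative is linearized. Its objective is evaluated at the exact Gibbs distributions. Neither obstacle above arises in that setting.

Other algorithms for such objectives include mean field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022), entropic fictitious play (Chen et al., 2023), and conditional gradient methods (Lavigne, 2026).

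**Online learning.** Our telescoping identity is the one behind the strong follow-the-regularized-leader lemma (McMahan, 2017). Telescoping a penalty that is shifted by one index is familiar from composite methods (Xiao, 2009; Duchi et al., 2010). The passage from regret to risk is the usual online-to-batch conversion (Cesa-Bianchi et al., 2004). Testing a minimizer against its dilations is also classical, as in the virial theorem. Our contribution is to combine these devices so that they remove both obstacles. Each is proved where it is used.

### 1.3 Notations

We write $\mathbb E_q[f]=\int f(\theta)q(\theta)\,\mathrm d\theta$ and $\mathrm{KL}(q\|q')=\mathbb E_q[\log(q/q')]$. The set $\mathcal P_2$ consists of the positive probability densities on $\mathbb R^p$ with finite second moment and finite entropy. For fixed $\lambda_1,\lambda_2>0$, put

$$
m(q)=\lambda_1\mathbb E_q[\|\theta\|_2^2],\qquad H(q)=\mathbb E_q[\log q],\qquad W_t=\sum_{s=1}^t s=\frac{t(t+1)}2 .
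$$

## 2 Problem Setting

Let $h(\theta,x)$ be the output of a neuron with parameter $\theta\in\mathbb R^p$ on input $x\in\mathcal X$. A density $q$ defines the mean field network $h_q(x)=\mathbb E_q[h(\cdot,x)]$. Given a loss $\ell$ and a population or empirical distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, the objective $\mathcal L:\mathcal P_2\to\mathbb R$ is

$$
\mathcal L(q)=\mathbb E_{(X,Y)\sim\mathcal D}[\ell(h_q(X),Y)]+R(q),\qquad R(q)=m(q)+\lambda_2H(q).
$$

We write $\mathcal L_*=\inf_{q\in\mathcal P_2}\mathcal L(q)$.

## 3 The Dual Averaging Method

The outer loop of PDA is the following dual averaging (DA) method of NWS.

> **Algorithm 1 (DA).** Start from a density $q^{(1)}$. For $t=1,\dots,T$:
>
> 1. Draw $(x_t,y_t)\sim\mathcal D$ independently of the past.
> 2. Compute a slope $c_t$ that equals or approximates $\partial_z\ell(h_{q^{(t)}}(x_t),y_t)$. Set $f_t=c_t\,h(\cdot,x_t)$.
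> 3. Find an approximation $q^{(t+1)}\in\mathcal P_2$ of the density
> $$q_*^{(t+1)}(\theta)\propto\exp\Big(-\frac1{\lambda_2W_{t+1}}\sum_{s=1}^t s\,\big(f_s(\theta)+\lambda_1\|\theta\|_2^2\big)\Big).$$
>
> Output $h_{q^{(t)}}$, where $t\in\{2,\dots,T+1\}$ is chosen with probability $\frac{2t}{T(T+3)}$.

With exact slopes this is Algorithm 2 of NWS. Their general version takes $c_t=\partial_z\ell(h_x^{(t)},y_t)$, where $h_x^{(t)}$ is an estimate of $h_{q^{(t)}}(x_t)$, such as a particle average. PDA carries out step 3 with the Langevin algorithm.

## 4 Convergence Analysis

### 4.1 Outer Loop Complexity

**Assumption 1.** There are an interval $I\subset[-1,1]$ and a tolerance $\epsilon\ge0$ such that:

- **(A1)** For every $y$, the function $\ell(\cdot,y)$ is convex and differentiable on $I$, with $|\partial_z\ell(\cdot,y)|\le2$ there.
- **(A2)** The function $h$ is measurable and takes values in $I$.
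- **(A3)** For $1\le t\le T$,
$$
\mathrm{KL}(q^{(t+1)}\|q_*^{(t+1)})\le \frac1{t^2},\qquad |c_t|\le2,\qquad |c_t-\partial_z\ell(h_{q^{(t)}}(x_t),y_t)|\le\epsilon .
$$

**Remark.** In NWS, $h$ takes values in $\mathcal Y\subset[-1,1]$, and $|\partial_z\ell|\le2$ on $\mathcal Y$. Since $\partial_z\ell$ is monotone, (A1) and (A2) hold with $I$ the convex hull of $\mathcal Y$. The setting of their Theorem 1 gives (A3) with $\epsilon=0$. In their Theorem B, $\partial_z\ell$ is 1-Lipschitz and $|h_x^{(t)}-h_{q^{(t)}}(x_t)|\le\epsilon$, which gives (A3) with that $\epsilon$. As in their proof, the estimate $h_x^{(t)}$ is understood to lie where $|\partial_z\ell|\le2$, as every particle average does.

**Theorem 1 (Convergence of DA).** *Under Assumption 1, for every $T\ge1$,*

$$
\frac2{T(T+3)}\sum_{t=2}^{T+1}t\,\big(\mathbb E[\mathcal L(q^{(t)})]-\mathcal L_*\big)\le 2\epsilon+\frac{2K}{T},
\qquad K=8+\frac8{\lambda_2}+3\lambda_2(p+4).
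$$

*The expectation is over the history of the algorithm.*

The bound does not depend on $\lambda_1$, and it is linear in $p$ and in $1/\lambda_2$. Any exponential dependence on $1/\lambda_2$ in the total iteration count therefore comes from the cost of achieving (A3) in the inner loop. We do not improve that cost.

### 4.2 Recovering the Original Rate

NWS state their bound for a comparator $q_*\in\mathcal P_2$, in terms of

$$
e(q)=H(q)+\kappa,\qquad \kappa=\frac4{\lambda_2}+\frac p2\Big(\exp(4/\lambda_2)+\log\frac{3\pi\lambda_2}{\lambda_1}\Big).
$$

Their bound is $2\epsilon+O(B_T(q_*))$, where

$$
B_T(q_*)=\frac{1+m(q_*)}{T^2}+\frac{\lambda_2\,e(q_*)}T+\frac{\lambda_2}T\big(1+\exp(8/\lambda_2)\big)p^2\log^2(T+2).
$$

**Corollary 1 (Theorems 1 and B of NWS).** *Under Assumption 1, for every $T\ge1$ and every $q_*\in\mathcal P_2$,*

$$
\frac2{T(T+3)}\sum_{t=2}^{T+1}t\,\big(\mathbb E[\mathcal L(q^{(t)})]-\mathcal L(q_*)\big)\le2\epsilon+30\,B_T(q_*).
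$$

**Remark.** The displayed definition in NWS reads $e(q)=H(q)-\kappa$. This is a sign misprint: they deduce $e(q_*^{(t)})\ge0$ from $H(q_*^{(t)})\ge-\kappa$. Appendix C shows that with the printed sign, Corollary 1 still holds for all large $T$, whereas no such bound can hold for all $T$ and all parameters.

## Conclusion

The outer loop of PDA converges at rate $O(1/T)$ by an elementary regret argument, applied directly to the densities that the algorithm produces. Log-Sobolev inequalities are used only in the analysis of the sampler. We have not determined whether the linear dependence on $p$ in Theorem 1 is necessary.

# Missing Proofs

## A Preliminaries

Pinsker's inequality (Tsybakov, 2009, Lemma 2.5) states that any two probability densities satisfy

$$
\|q-q'\|_{L_1}^2\le2\,\mathrm{KL}(q\|q'). \tag{1}
$$

In particular, $\mathrm{KL}(q\|q')\ge0$. For the Gaussian $q'\propto\exp(-\lambda_1\|\theta\|_2^2/\tau)$ with $\tau>0$, this nonnegativity reads

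$$
H(q)+\frac{m(q)}\tau+\frac p2\log\frac{\pi\tau}{\lambda_1}\ge0\qquad(q\in\mathcal P_2). \tag{2}
$$

By (A1) and (A2), any two densities satisfy

$$
|\ell(h_q(x),y)-\ell(h_{q'}(x),y)|\le4. \tag{3}
$$

Taking $\tau=\lambda_2$ in (2) shows that $R$ is bounded below. Together with (3), this shows that $\mathcal L_*$ is finite.

## B Proof of Main Results

For the analysis only, draw one more independent example $(x_{T+1},y_{T+1})$ and define $f_{T+1}$ with the exact slope. Then $|f_t|\le2$ for $1\le t\le T+1$. Write $q_t=q^{(t)}$, and for $q\in\mathcal P_2$ set

$$
F_t(q)=\sum_{s=1}^t s\,\big(\mathbb E_q[f_s]+R(q)\big)\quad(t\ge1),\qquad D_t(q)=\mathrm{KL}(q\|q_*^{(t)})\quad(t\ge2).
$$

Substituting the formula for $q_*^{(t)}$ into the definition of KL gives, for $2\le t\le T+1$,

$$
\lambda_2W_tD_t(q)=\sum_{s=1}^{t-1}s\,\mathbb E_q[f_s]+W_{t-1}\,m(q)+\lambda_2W_tH(q)+C_t, \tag{4}
$$

where $C_t$ does not depend on $q$. By (A3), $D_t(q_t)\le(t-1)^{-2}$.

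### B.1 Auxiliary Lemmas

Both lemmas hold for $2\le t\le T+1$ and for every realization of the algorithm.

**Lemma A (Second moment).** *We have $m(q_t)\le\bar m:=8+3\lambda_2(p+2)$.*

*Proof.* The density $\tilde q(\theta)=2^{p/2}q_t(\sqrt2\,\theta)$ belongs to $\mathcal P_2$, with $m(\tilde q)=\frac12m(q_t)$ and $H(\tilde q)=H(q_t)+\frac p2\log2$. Subtract (4) at $\tilde q$ from (4) at $q_t$. Since $D_t(q_t)\le1$, $D_t(\tilde q)\ge0$ and $|f_s|\le2$, we get

$$
\lambda_2W_t\ \ge\ -4W_{t-1}+\tfrac12W_{t-1}\,m(q_t)-\lambda_2W_t\,\tfrac p2\log2 .
$$

Rearrange, using $W_t\le3W_{t-1}$ and $\log2\le1$. ∎

**Lemma B (One step).** *For every $q\in\mathcal P_2$,*

$$
F_t(q_t)-F_t(q)\le t\,\big(m(q_t)-m(q)\big)+6\lambda_2+\frac8{\lambda_2}.
$$

*Proof.* The right side of (4) equals $F_t(q)-t\,\mathbb E_q[f_t]-t\,m(q)+C_t$. Hence

$$
F_t(q_t)-F_t(q)-t\big(m(q_t)-m(q)\big)=\lambda_2W_t\big(D_t(q_t)-D_t(q)\big)+t\big(\mathbb E_{q_t}[f_t]-\mathbb E_q[f_t]\big). \tag{5}
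$$

For any $r\in\mathcal P_2$, inequality (1) and the AM–GM inequality give

$$
t\,\big|\mathbb E_r[f_t]-\mathbb E_{q_*^{(t)}}[f_t]\big|\le2t\sqrt{2D_t(r)}\le\lambda_2W_tD_t(r)+\frac{2t^2}{\lambda_2W_t}\le\lambda_2W_tD_t(r)+\frac4{\lambda_2}.
$$

Apply this with $r=q_t$ and with $r=q$. The terms in $D_t(q)$ cancel, so (5) is at most $2\lambda_2W_tD_t(q_t)+8/\lambda_2$. Finally, $W_tD_t(q_t)\le\frac{t(t+1)}{2(t-1)^2}\le3$. ∎

### B.2 Outer Loop Complexity

*Proof of Theorem 1.* Fix $q_*\in\mathcal P_2$ and append it to the sequence of iterates by setting $q_{T+2}=q_*$. Since $t(\mathbb E_q[f_t]+R(q))=F_t(q)-F_{t-1}(q)$, the weighted regret is

$$
\begin{aligned}
S&:=\sum_{t=2}^{T+1}t\,\big(\mathbb E_{q_t}[f_t]+R(q_t)-\mathbb E_{q_*}[f_t]-R(q_*)\big)\\
&=F_1(q_*)-F_1(q_2)+\sum_{t=2}^{T+1}\big(F_t(q_t)-F_t(q_{t+1})\big).
\end{aligned}
$$

By $|f_1|\le2$ and (3),

$$
F_1(q_*)-F_1(q_2)\le4+R(q_*)-R(q_2)\le8+\mathcal L(q_*)-\mathcal L_* .
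$$

Bound each remaining summand by Lemma B with $q=q_{t+1}$. By Lemma A and $m(q_*)\ge0$, the second moment terms add up to

$$
\sum_{t=2}^{T+1}t\,\big(m(q_t)-m(q_{t+1})\big)=m(q_2)+\sum_{t=2}^{T+1}m(q_t)-(T+1)\,m(q_*)\le(T+1)\,\bar m .
$$

Since $K=\bar m+6\lambda_2+8/\lambda_2\ge8$, we obtain

$$
S\le(T+2)K+\mathcal L(q_*)-\mathcal L_* . \tag{6}
$$

It remains to pass from regret to risk. Convexity of the loss, (A3), and $|h_{q_t}-h_{q_*}|\le2$ give

$$
\begin{aligned}
\ell(h_{q_t}(x_t),y_t)-\ell(h_{q_*}(x_t),y_t)&\le\partial_z\ell(h_{q_t}(x_t),y_t)\,\big(h_{q_t}(x_t)-h_{q_*}(x_t)\big)\\
&\le\mathbb E_{q_t}[f_t]-\mathbb E_{q_*}[f_t]+2\epsilon .
\end{aligned}
$$

Add $R(q_t)-R(q_*)$ to both sides. The left side is then bounded below by a constant. Its expectation is $\mathbb E[\mathcal L(q_t)]-\mathcal L(q_*)$, because $(x_t,y_t)$ is independent of $q_t$. Summing with the weights $t$, whose total is $T(T+3)/2$, and using (6), we get

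$$
\sum_{t=2}^{T+1}t\,\big(\mathbb E[\mathcal L(q_t)]-\mathcal L(q_*)\big)\le\epsilon\,T(T+3)+(T+2)K+\mathcal L(q_*)-\mathcal L_* .
$$

Let $\mathcal L(q_*)\to\mathcal L_*$ along a minimizing sequence, and divide by $T(T+3)/2$. ∎

*Proof of Corollary 1.* Since $\mathcal L(q_*)\ge\mathcal L_*$, it suffices to show $2K\le30\,TB_T(q_*)$. We have $\kappa\ge\frac p2\log(\pi\lambda_2/\lambda_1)$, so (2) with $\tau=T\lambda_2$ gives

$$
e(q_*)+\frac{m(q_*)}{T\lambda_2}\ge-\frac p2\log T\ge-p^2\log^2(T+2).
$$

Therefore

$$
TB_T(q_*)\ge A\log^2(T+2)\ge A,\qquad A:=\lambda_2p^2\exp(8/\lambda_2). \tag{7}
$$

The inequality $\exp(u)\ge1+u+u^2/2$ for $u\ge0$ gives $A\ge p\lambda_2+8+32/\lambda_2$. Hence $2K\le16+16/\lambda_2+30p\lambda_2\le30A$. ∎

# Additional Results and Discussions

## C The Sign in the Definition of $e(q)$

With the printed definition $e(q)=H(q)-\kappa$, the rate expression becomes $B_T'(q_*)=B_T(q_*)-2\lambda_2\kappa/T$. By (7), $TB_T'(q_*)\ge A$ as soon as $\log^2(T+2)\ge1+2\lambda_2\kappa/A$. From then on, Corollary 1 holds with $B_T'$ in place of $B_T$, with the same constant and for all $q_*$. The printed statement, read as an estimate for $T\to\infty$, therefore also follows from Theorem 1.

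On the other hand, no positive multiple of $B_T'$ is an upper bound for all $T$ and all parameters. Take $\ell\equiv0$, $\epsilon=0$ and $q_*=\mathcal N(0,\frac{\lambda_2}{2\lambda_1}I_p)$. This density minimizes $\mathcal L$ by (2), so the left side of Corollary 1 is nonnegative. Here $m(q_*)=p\lambda_2/2$, while $H(q_*)-\kappa$ equals $p\log\lambda_1$ plus a quantity independent of $\lambda_1$. Thus $B_T'(q_*)\to-\infty$ as $\lambda_1\to0$ with $T$, $p$ and $\lambda_2$ fixed.
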